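# The Proportional Veto Principle for All Minorities, up to $o(\sqrt k)$ Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible-voter representation (FVR) is a proportional veto principle for approval ballots. It bounds the fraction of voters who approve at least an $s$-fraction of the candidates but fewer than $t$ members of the elected $k$-committee. The optimal bound is known for each pair $(s,t)$, but for $k\ge2$ no rule attains all of these bounds. We show that a single rule, computable in expected polynomial time, attains every optimal bound that is at most $1/2$, provided that $t$ is lowered by $O(k^{4/9}\log^2k)$. We also prove that a loss polynomial in $k$ is necessary for infinitely many $k$, and that the loss becomes $\Omega(\sqrt k)$ if $1/2$ is replaced by any larger constant.

## 1 Introduction

When a community elects a council or selects projects to fund, groups of every size want protection against outcomes that they dislike. The proportional veto principle of Moulin (1981) offers this protection on a sliding scale. A small group can rule out the outcomes it finds very bad, and a larger group can also rule out those it finds mediocre.

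Halpern, Procaccia, and Suksompong (2025) brought the principle to approval ballots under the name *flexible-voter representation (FVR)*. A voter is *$s$-flexible* if she approves at least an $s$-fraction of the $m$ candidates. FVR limits the fraction of voters who are $s$-flexible and yet approve fewer than $t$ of the $k$ winners. These voters need not agree on any candidate. Halpern et al. determined the optimal bound for each pair $(s,t)$. For each fixed $t$, they also found one rule that is optimal for all $s$.

The sliding scale, however, is the dependence on $t$. Suppose that $k=100$, that $m$ is large, and that everyone approves half of the candidates. One rule guarantees that at most $1.8\%$ of the voters approve fewer than $40$ winners. A second guarantees that at most $14\%$ approve fewer than $45$, and a third that at most $47\%$ approve fewer than $50$. One would like to make all of these promises together. Halpern et al. showed that optimality for different values of $t$ can be incompatible, which suggests that a designer has to decide which size of group to protect.

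We show that, up to a lower-order number of seats, no such decision is needed for minorities. A single committee gives groups of every size up to one half their optimal guarantee, with a loss of $o(\sqrt k)$ seats. The bound of one half cannot be raised.

### 1.1 Overview of Results

Call $(s,t)$ a *minority threshold* if its optimal bound is at most $1/2$. A rule has *slack $D$* at a threshold if it attains the optimal bound after $t$ is replaced by $t-D$. Slack should be compared with $\sqrt k$: when $s$ is fixed and $k/m$ is bounded away from $1$, the optimal bound rises from nearly $0$ to nearly $1$ as $t$ crosses a window of width $\Theta(\sqrt k)$.

In Section 2, we begin with two lower bounds. First, serving all thresholds with optimal bound at most $1/2+\varepsilon$ requires slack $\Omega(\varepsilon\sqrt k)$. Second, minority thresholds conflict even among themselves: for infinitely many $k$, they require slack greater than $k^{1/40}$.

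We then state our main result. One rule has slack $O(k^{4/9}\log^2k)$ at all minority thresholds, for any numbers of voters and candidates. As a consequence, the same rule is within a factor $1+o(1)$ of optimal with no slack at all. This consequence holds for fixed $\varepsilon>0$ and $k\to\infty$, whenever $s\in[\varepsilon,1-\varepsilon]$, $m\ge(1+\varepsilon)k$, and the optimal bound lies between $\exp(-k^{1/10})$ and $1/2-\varepsilon$.

In Section 3, we prove the main result and show that a suitable committee can be found in expected polynomial time.

### 1.2 Additional Discussion

The rules of Halpern et al. (2025) choose a committee whose score is at least as good as that of a uniformly random committee. One could combine the scores for several values of $t$ with weights $w_t$ that sum to $1$. The resulting guarantee loses a factor $1/w_t$ at $t$, and this cannot be close to $1$ for two values of $t$. We instead sample a committee from a distribution under which no voter is at greater risk than before, up to the slack, and the number of dissatisfied voters is unlikely to exceed its expectation by much.

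Random outcomes also serve as benchmarks in fair division (Babichenko et al., 2024) and policy aggregation (Alamdari et al., 2024). Aziz, Guo, and Lederer (2026) define a multi-winner veto core for ranked ballots. Their notion, like justified representation (Aziz et al., 2017), protects groups that agree on particular candidates.

In statistical terms, we seek an outcome at which the empirical distribution function of many dependent $p$-values stays below the diagonal, as in the test of Simes (1986). Under arbitrary dependence, this costs a logarithmic factor (Hommel, 1983). For jointly Gaussian one-sided statistics, Wei (2026) showed that the diagonal is exceeded by a factor $K$ with probability at most $2e/K$. We need the factor $1$, and our outcomes are discrete. Like Wei, we use the argument of Anderson (1955) and Prékopa (1973) on symmetric log-concave functions. Deriving concentration from the Prékopa–Leindler inequality follows Maurey (1991) and Bobkov and Ledoux (2000). For Lindeberg's method applied to partition functions, see Chatterjee (2005).

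## 2 Multi-Winner Voting with Slack

### 2.1 Preliminaries

An instance has a set $N$ of $n$ voters, a set $M$ of $m$ candidates, and approval sets $A_i\subseteq M$. Voter $i$ has flexibility $f_i=|A_i|/m$ and is $s$-flexible if $f_i\ge s$. A *committee* is a set of $k<m$ candidates, and a rule $R$ returns a committee for each instance.

Let $\mathrm{FVR}(R,s,t,m)$ be the supremum, over instances with $m$ candidates, of the fraction of voters who are $s$-flexible and approve fewer than $t$ members of the committee returned by $R$. Let $H(m,K,k;x)$ be the probability that a uniformly random committee contains at most $x$ members of a fixed set of $K$ candidates. For $s\in(0,1)$ and $t\in\{1,\dots,k\}$, Halpern et al. (2025, Theorem 3.1) showed that the least possible value of $\mathrm{FVR}(R,s,t,m)$ is
$$\mathrm{OPT}(s,t,m):=H(m,\lceil sm\rceil,k;t-1).$$
Given $m$, the pair $(s,t)$ is a *minority threshold* if $\mathrm{OPT}(s,t,m)\le1/2$. For an integer $D\ge0$, the rule $R$ has *slack $D$* at $(s,t)$ if $\mathrm{FVR}(R,s,t-D,m)\le\mathrm{OPT}(s,t,m)$.

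We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Recall that $\bar\Phi(\lambda)\le e^{-\lambda^2/2}$ for $\lambda\ge0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A hypergeometric variable with $k$ draws is distributed as a sum of $k$ independent Bernoulli variables (Vatutin and Mikhailov, 1982). We use the following properties of such sums. Part (b) is the one-dimensional case of Theorem 1.1 of Zaitsev (1987), in coupling form. For the other parts, see Pitman (1997).

**Fact 2.1.** *Let $S$ be a sum of independent Bernoulli variables, with mean $\nu$ and variance $\tau^2>0$.*

*(a) The support of $S$ is an interval of integers, on which the mass function is log-concave.*

*(b) For each $x>0$, there is a coupling of $S$ with $G\sim\mathcal N(\nu,\tau^2)$ such that $\Pr[|S-G|>x]\le Ce^{-cx}$.*

*(c) For all real $x$ and all integers $j$,*
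$$\Big|\Pr[S\ge x]-\bar\Phi\big(\tfrac{x-\nu}{\tau}\big)\Big|\le \frac C\tau,\qquad \Big|\tau\Pr[S=j]-\varphi\big(\tfrac{j-\nu}{\tau}\big)\Big|\le \frac C\tau.$$

### 2.2 Lower Bounds

We first explain the restriction to minorities, using the two-party instance of Halpern et al. (2025, Theorem 3.5).

**Proposition 2.2.** *Fix $\varepsilon\in(0,1/2)$. Let $k$ be sufficiently large, $m=2k$, and $s=1/2$. A rule that has slack $D$ at every threshold with $\mathrm{OPT}(s,t,m)\le1/2+\varepsilon$ must have $D\ge c\varepsilon\sqrt k$.*

*Proof.* Split the candidates into two parties of size $k$, and let each half of the electorate approve exactly one party. Suppose that the parties win $x$ and $k-x$ seats, where $x\le k-x$.

The relevant hypergeometric distribution is symmetric about $k/2$, and each of its atoms has mass $O(1/\sqrt k)$. Hence $t_1=\lfloor k/2\rfloor$ has $\mathrm{OPT}<1/2$, which forces $x\ge t_1-D$. Moreover, some $t_2\ge k/2+c\varepsilon\sqrt k$ has $\mathrm{OPT}\le1/2+\varepsilon<1$, which forces $k-x\ge t_2-D$. Adding the two inequalities gives $2D\ge c\varepsilon\sqrt k-1$. ∎

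One might hope that minority thresholds can be served exactly, or with constant slack. This is not the case, as we prove in Appendix A.

**Theorem 2.3.** *For infinitely many $k$, with $m=2k$ and $s=1/2$, no rule has slack $D\le k^{1/40}$ at all minority thresholds.*

### 2.3 Simultaneous Guarantees

Our positive result measures each voter against her own ballot.

**Definition 2.4.** Fix an integer $D\ge0$. Voter $i$ is *$\alpha$-aggrieved* by a committee $W$ if
$$H(m,|A_i|,k;\,|A_i\cap W|+D)\le\alpha.$$
The committee *respects minority vetoes with slack $D$* if, for every $\alpha\in[0,1/2]$, at most $\alpha n$ voters are $\alpha$-aggrieved.

In words, a voter is $\alpha$-aggrieved if at least a $(1-\alpha)$-fraction of all committees would give her more than $D$ additional approved members. The definition is therefore a version of the *strong proportional veto core* of Halpern et al. (2025, Appendix B) in which the alternatives are committees, the vetoing groups are minorities, and gains of at most $D$ seats are ignored.

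**Theorem 2.5.** *There is an integer $D_k=O(k^{4/9}\log^2k)$, depending only on $k$, such that every instance has a committee that respects minority vetoes with slack $D_k$. Such a committee can be found in expected time polynomial in $n$ and $m$.*

Let $R_{\mathrm{veto}}$ be any rule that always returns such a committee.

**Corollary 2.6.** *For every $m$, the rule $R_{\mathrm{veto}}$ has slack $D_k$ at all minority thresholds.*

*Proof.* The function $H$ is nonincreasing in its second argument. So an $s$-flexible voter who approves fewer than $t-D_k$ winners is $\alpha$-aggrieved for $\alpha=\mathrm{OPT}(s,t,m)$. ∎

Since $D_k=o(\sqrt k)$, the slack can be traded for a factor that tends to $1$.

**Corollary 2.7.** *Fix $\varepsilon\in(0,1/2)$ and let $k\to\infty$. Uniformly over $m\ge(1+\varepsilon)k$, $s\in[\varepsilon,1-\varepsilon]$, and $t$ with $\mathrm{OPT}(s,t,m)\le1/2-\varepsilon$,*
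$$\mathrm{FVR}(R_{\mathrm{veto}},s,t,m)\le(1+o(1))\max\big\{\mathrm{OPT}(s,t,m),\ \exp(-k^{1/10})\big\}.$$

*Proof.* Let $\alpha$ denote the maximum, and let $D=D_k$, which we may take to be of order exactly $k^{4/9}\log^2k$. The hypergeometric variable that defines $\mathrm{OPT}$ has standard deviation $\tau=\Omega_\varepsilon(\sqrt k)$. With the constants of Fact 2.1(b), define $\lambda$ by $\bar\Phi(\lambda)=\alpha+Ce^{-cD}$. Then $\bar\Phi(\lambda)=(1+o(1))\alpha$ and $0\le\lambda\le2k^{1/20}$. Two applications of Fact 2.1(b) with $x=D$ give
$$\mathrm{OPT}(s,t+D,m)\le\bar\Phi(\lambda-3D/\tau)+Ce^{-cD}.$$
The ratio $\varphi/\bar\Phi$ is at most $\lambda+1$ on $(-\infty,\lambda]$, and $(\lambda+1)D/\tau=o(1)$. The right-hand side is therefore $(1+o(1))\alpha\le1/2$, and Corollary 2.6 applies at $(s,t+D)$. ∎

On instances with at most $\frac12\exp(k^{1/10})$ voters, the second term of the maximum amounts to less than one voter and can be dropped.

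## 3 The Sampling Algorithm

### 3.1 Preliminaries

We assume throughout that $k$ exceeds a large absolute constant, since otherwise we may take $D_k=k$. Set
$$\ell=\ln k,\qquad J=\lceil k^{1/18}\rceil,\qquad b=\frac J{\sqrt k},\qquad \Delta=\frac{\ell^2}{b},\qquad \eta=\frac{J^3}{\ell^2},\qquad D=D_k=\lceil6\Delta\rceil.$$
Thus $\Delta=\Theta(k^{4/9}\ell^2)$. For $j=1,\dots,J$, let $\beta_j=j/\sqrt k\le b$. A quantity is *negligible* if it is at most $e^{-c\ell^2}$. It remains negligible when multiplied by a fixed power of $k$. No estimate in Sections 3.1–3.4 depends on $n$ or $m$.

Let $p=k/m$, and identify each set $T\subseteq M$ with the vector $\mathbf 1_T-p\mathbf 1\in\mathbb R^M$. For $z\in\mathbb R^M$, define
$$u_0(z)=\sum_{a\in M}z_a,\qquad u_i(z)=\sum_{a\in M}\big(f_i-\mathbb I[a\in A_i]\big)z_a\quad(i\in N).$$
Then $u_0(T)=|T|-k$, and $u_i(T)=f_i|T|-|A_i\cap T|$ is the *shortfall* of voter $i$. The coefficients of $u_i$ lie in $[-1,1]$ and sum to zero.

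Let $X$ be the random set that contains each candidate independently with probability $p$. Let $Y\in\mathbb R^M$ have independent $\mathcal N(0,p(1-p))$ coordinates. Both $u_i(X)$ and $u_i(Y)$ have variance $\sigma_i^2=k(1-p)f_i(1-f_i)\le k/4$. Define
$$e_{ij}(z)=\exp\big(\beta_ju_i(z)-\beta_j^2\sigma_i^2/2\big),\qquad Z_j(z)=1+\frac1{2n}\sum_{i\in N}\big(e_{ij}(z)+e_{ij}(-z)\big),$$
$$\Psi(z)=\ln\cosh\big(bu_0(z)\big)+\eta\sum_{j=1}^J\frac{\ln Z_j(z)}{j^2}.$$
Each term of $\Psi$ is nonnegative, even, and convex. Let $\mu$ and $\gamma$ be the laws of $X$ and $Y$, respectively, reweighted by $e^{-\Psi}$ and normalized.

> **Algorithm 1**
> 1. Draw a set $T$ from $\mu$.
> 2. Add or remove uniformly random candidates until a committee $W$ of size $k$ is reached.
> 3. Return $W$ if it respects minority vetoes with slack $D$. Otherwise, start again.

The two main properties of $\Psi$ are easiest to see under $\gamma$. Since $\Psi$ is even and convex, reweighting pulls every voter's shortfall towards its median. This helps exactly at the minority thresholds. Since $\Psi$ is also strongly curved, two typical samples cannot differ much in their numbers of dissatisfied voters. We choose $\eta$ large enough for the second effect, but small enough that $\mu$ and $\gamma$ behave alike.

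### 3.2 Gaussian Analysis

For a function $g$, write $\delta g(x,y)=g(x)+g(y)-2g(\frac{x+y}2)$.

**Lemma 3.1.** *The measure $\gamma$ has the following properties.*

*(a) For $i\in N$, $x\ge0$, and $\beta\in\mathbb R$, we have $\gamma(u_i>x)\le\Pr[u_i(Y)>x]$ and $\mathbb E_\gamma e^{\beta u_i}\le e^{\beta^2\sigma_i^2/2}$.*

*(b) If $\delta\Psi(x,y)\ge d$ for all $x\in\mathcal A$ and $y\in\mathcal B$, then $\gamma(\mathcal A)\gamma(\mathcal B)\le e^{-d}$.*

*Proof.* (a) If $\sigma_i=0$, then $u_i\equiv0$ and the claims are trivial. Otherwise, the density of $u_i$ under $\gamma$, relative to $\mathcal N(0,\sigma_i^2)$, is proportional to $\mathbb E[e^{-\Psi(Y)}\mid u_i(Y)=x]$. This function of $x$ is even. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence it is nonincreasing in $|x|$. It follows that under $\gamma$, the variable $u_i$ is symmetric and $|u_i|$ is stochastically dominated by $|u_i(Y)|$. This gives both claims, as $\mathbb E_\gamma e^{\beta u_i}=\mathbb E_\gamma\cosh(\beta u_i)$.

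(b) The Prékopa–Leindler inequality states that if nonnegative functions satisfy $h(\frac{x+y}2)^2\ge h_1(x)h_2(y)$ for all $x,y$, then $(\int h)^2\ge\int h_1\int h_2$. Write the density of $\gamma$ as $e^{-V}$, and note that $\delta V\ge\delta\Psi$. Now take $h_1=\mathbf 1_{\mathcal A}e^{-V}$, $h_2=\mathbf 1_{\mathcal B}e^{-V}$, and $h=e^{-V-d/2}$. ∎

To use part (b), let $w_j(z)\in\mathbb R^{2n+1}$ have first coordinate $1$ and remaining coordinates $\sqrt{e_{ij}(\pm z)/(2n)}$. Then $Z_j(z)=\|w_j(z)\|^2$ and $Z_j(\frac{x+y}2)=\langle w_j(x),w_j(y)\rangle$. Therefore
$$\delta(\ln Z_j)(x,y)\ \ge\ 1-\frac{\langle w_j(x),w_j(y)\rangle^2}{Z_j(x)Z_j(y)}\ \ge\ \frac{\|w_j(x)-w_j(y)\|^2}{Z_j(x)Z_j(y)}.\tag{1}$$
The last step uses Lagrange's identity $\|w\|^2\|w'\|^2-\langle w,w'\rangle^2=\sum_{r<r'}(w_rw'_{r'}-w_{r'}w'_r)^2$, keeping only the terms that involve the first coordinate.

**Lemma 3.2.** *Let $\mathcal G=\{z: Z_j(z)\le4\text{ for all }j\}$. Then $1-\gamma(\mathcal G)$ is negligible.*

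*Proof.* By Lemma 3.1(a), $\mathbb E_\gamma Z_j\le2$, so $\gamma(Z_j\le3)\ge1/3$. If $Z_j(x)\le3$ and $Z_j(y)>4$, then (1) and the triangle inequality give
$$\delta\Psi(x,y)\ge\frac\eta{j^2}\Big(\frac1{\sqrt3}-\frac12\Big)^2\ge \frac{cJ}{\ell^2}\ge\ell^2.$$
Apply Lemma 3.1(b) and sum over $j$. ∎

We now count the voters whose shortfall exceeds $\lambda$ standard deviations. Fix $\lambda\in[0,J]$, and let
$$N_\lambda=\{i\in N:\lambda\le\max(b\sigma_i,\ell)\}.$$
With the logistic function $\phi(x)=1/(1+e^{-bx})$, define the smoothed counts
$$F_r(z)=\frac1n\sum_{i\in N_\lambda}\phi\big(u_i(z)-\sigma_i\lambda-r\Delta\big)\qquad(r=2,3).$$
Let $\theta_r=\bar\Phi(\lambda+r/J)$. Since $\lambda\le J$, for $0\le r\le5$ we have
$$\theta_r-\theta_{r+1}\ge\frac cJe^{-\lambda^2/2},\qquad\text{and hence}\qquad\frac{\theta_{r+1}}{\theta_r}\le1-\frac cJ.\tag{2}$$

**Lemma 3.3.** *The probability $\gamma(F_3\ge\theta_3)$ is negligible.*

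*Proof.* We first assign to each $i\in N_\lambda$ an index $j=j(i)$ such that
$$\beta_j(\sigma_i\lambda+\Delta)-\beta_j^2\sigma_i^2/2\ge\lambda^2/2-1.$$
If $\lambda\le b\sigma_i$, take any $j$ with $|\beta_j\sigma_i-\lambda|\le1$. Otherwise $b\sigma_i<\lambda\le\ell$, and $j=J$ works because $b\Delta=\ell^2$. For this index and all $z$,
$$e^{\beta_j(u_i(z)-\sigma_i\lambda-\Delta)}\le e^{1-\lambda^2/2}\,e_{ij}(z).\tag{3}$$

Next, we bound the mean of $F_2$. If $u_i\le\sigma_i\lambda+\Delta$, then $\phi(x)\le e^{bx}$, $\beta_j\le b$, and (3) show that the term of voter $i$ is at most $e^{-\ell^2}e^{1-\lambda^2/2}e_{ij}$. Otherwise the term is at most $1$. As $\Delta/\sqrt k\ge6/J$, Lemma 3.1(a) and (2) yield
$$\mathbb E_\gamma F_2\le\theta_6+e^{1-\ell^2-\lambda^2/2}\le\theta_5.$$
By Markov's inequality, (2), and Lemma 3.2, the set $\mathcal A=\mathcal G\cap\{F_2\le\theta_4\}$ has $\gamma(\mathcal A)\ge c/J$.

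Let $\mathcal B=\mathcal G\cap\{F_3\ge\theta_3\}$, and take $x\in\mathcal A$ and $y\in\mathcal B$. A voter $i$ contributes positively to $F_3(y)-F_2(x)$ only if $u_i(y)>u_i(x)+\Delta$. For such a voter and $j=j(i)$, the inequality $1-e^{-v}\ge ve^{-v}$ gives
$$\Big(\sqrt{e_{ij}(y)}-\sqrt{e_{ij}(x)}\Big)^2\ge\frac{(\beta_j\Delta)^2}4e^{-\beta_j\Delta}e_{ij}(y).$$
Since $\phi(v)\le\min(1,e^{bv})\le e^{\beta_jv}$, it follows from (3) that
$$\phi\big(u_i(y)-\sigma_i\lambda-3\Delta\big)\le\frac{4e^{1-\lambda^2/2}}{(\beta_j\Delta)^2}\Big(\sqrt{e_{ij}(y)}-\sqrt{e_{ij}(x)}\Big)^2.$$
We sum over these voters and use $\beta_j\Delta=j\ell^2/J$. By (2),
$$\frac cJe^{-\lambda^2/2}\le F_3(y)-F_2(x)\le\frac{CJ^2}{\ell^4}e^{-\lambda^2/2}\sum_{j=1}^J\frac{\|w_j(x)-w_j(y)\|^2}{j^2}.$$
As $x,y\in\mathcal G$, inequality (1) now gives $\delta\Psi(x,y)\ge c\eta\ell^4/J^3=c\ell^2$. By Lemma 3.1(b), $\gamma(\mathcal B)\le CJe^{-c\ell^2}$. Lemma 3.2 completes the proof. ∎

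### 3.3 From Gaussians to Sets

Call a smooth function $g:\mathbb R^M\to\mathbb R$ *$L$-tame* if $|\partial^rg/\partial z_a^r|\le L^r$ everywhere, for all $a\in M$ and $r=1,2,3$. The sum of an $L$-tame and an $L'$-tame function is $(L+L')$-tame.

**Lemma 3.4.** *Let $g$ be $L$-tame with $L\le1$. If all other coordinates are fixed, replacing $X_a$ by $Y_a$ changes $\mathbb Ee^g$ by a factor $e^{O(pL^3)}$. Consequently, $\mathbb Ee^{g(X)}=e^{O(kL^3)}\,\mathbb Ee^{g(Y)}$.*

*Proof.* Let $h(x)$ be $e^g$ as a function of coordinate $a$. Then $h(0)e^{-|x|}\le h(x)\le h(0)e^{|x|}$ and $|h'''(x)|\le5L^3h(x)$. The variables $X_a$ and $Y_a$ have the same first two moments, and both satisfy $\mathbb E[|\xi|^3e^{|\xi|}]\le Cp$. By Taylor's theorem,
$$|\mathbb Eh(X_a)-\mathbb Eh(Y_a)|\le CpL^3h(0).$$
Both expectations are at least $h(0)/e$ by Jensen's inequality, which proves the first claim. For the second, replace the $m$ coordinates one at a time and recall that $mp=k$. ∎

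The first three derivatives of $\ln Z_j$ in a given coordinate are cumulants of a random variable bounded by $\beta_j$ in absolute value. Hence $\ln Z_j$ is $2\beta_j$-tame, and likewise $\ln\cosh(bu_0)$ is $2b$-tame. Moreover,
$$\eta\sum_{j=1}^J\frac{(2\beta_j)^r}{j^2}\le(2b)^{r-1}\frac{C\eta\ell}{\sqrt k}.$$
So $\Psi$ is $L_0$-tame for $L_0=Ck^{-1/3}/\ell$, and $kL_0^3=o(1)$. Applying Lemma 3.4 to $g-\Psi$ and to $-\Psi$, we obtain
$$\mathbb E_\mu e^g\le e^{C(1+kL^3)}\,\mathbb E_\gamma e^g\qquad\text{for every $L$-tame $g$ with }L\le1/2.\tag{4}$$

**Lemma 3.5.** *Except with negligible probability, a set $T$ drawn from $\mu$ satisfies the following.*

*(a) $\big||T|-k\big|\le\Delta$.*

*(b) For every $\lambda\in\{0,\frac1J,\frac2J,\dots,J\}$, at most $(1-\frac1k)\bar\Phi(\lambda+\frac1J)\,n$ voters $i\in N_\lambda$ have $u_i(T)\ge\sigma_i\lambda+4\Delta$.*

*Proof.* (a) Since the coefficients of each $u_i$ sum to zero, $u_0(Y)$ is independent of $(u_i(Y))_{i\in N}$. Also, $bu_0(Y)$ has standard deviation at most $J$. Hence
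$$\mathbb E_\gamma\cosh(bu_0)=\frac{1}{\mathbb E\big[1/\cosh(bu_0(Y))\big]}\le CJ.$$
By (4), $\mathbb E_\mu\cosh(bu_0)\le CJ$ as well. The claim follows from Markov's inequality and $b\Delta=\ell^2$.

(b) There are $J^2+1$ values of $\lambda$, so it suffices to treat one of them, with $N_\lambda\neq\emptyset$. Let
$$\chi=\frac1{1+(\theta_2/F_3)^{J\ell^2}}.$$
Because $|\phi^{(r)}|\le b^r\phi$ for $r\le3$, the function $\ln F_3$ is $4b$-tame. The first three derivatives of $v\mapsto\ln(1+e^v)$ are bounded by $1$. By the chain rule, $\ln\chi$ is $L$-tame with $L=CJ\ell^2b=o(k^{-1/3})$.

If $F_3\ge\theta_2$, then $\chi\ge1/2$. If $F_3<\theta_3$, then $\chi\le e^{-c\ell^2}$ by (2). So (4) gives
$$\mu(F_3\ge\theta_2)\le2\,\mathbb E_\mu\chi\le C\,\mathbb E_\gamma\chi\le C\big(\gamma(F_3\ge\theta_3)+e^{-c\ell^2}\big),$$
which is negligible by Lemma 3.3. Finally, each voter counted in (b) adds at least $\phi(\Delta)/n$ to $F_3(T)$. When $F_3(T)<\theta_2$, the fraction of such voters is at most $(1+e^{-\ell^2})\theta_2\le(1-1/k)\theta_1$, by (2). ∎

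### 3.4 Large Shortfalls

Very large shortfalls are not described by the normal distribution, and we compare them with the hypergeometric distribution directly. Let $U_i$ be the shortfall of voter $i$ under a uniformly random committee. Write $P_i(v)=\Pr[U_i=v]$ and $\Lambda_i(\beta)=\ln\mathbb Ee^{\beta U_i}$.

The variable $U_i$ has mean zero and takes at most $k+1$ values. Its variance $\tau_i^2=\sigma_i^2m/(m-1)$ satisfies $\sigma_i^2\le\tau_i^2\le\min(\sigma_i^2+1,k/4)$. The representation by Bernoulli variables gives $|\Lambda_i'''|\le k$, so
$$\Lambda_i(\beta)=\beta^2\tau_i^2/2+O(k\beta^3)\qquad(\beta\ge0).\tag{5}$$
Call a value $v$ *steep* for $i$ if $0<P_i(v+1)\le e^{-b/3}P_i(v)$.

**Lemma 3.6.** *Let $W$ be produced by steps 1 and 2 of Algorithm 1, and let $v_i=u_i(W)-D$. Except with negligible probability,*
$$\sum_{i:\ v_i\text{ is steep for }i}\frac1{P_i(v_i)}\le\frac nk.$$

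*Proof.* Let $E$ be the event that $\big||T|-k\big|\le\Delta$. On this event, $|u_i(W)-u_i(T)|\le\Delta$ for all $i$. We claim that
$$\mathbb E\big[e^{\beta u_i(W)}\mathbf 1_E\big]\le e^{2\beta\Delta+\Lambda_i(\beta)}\qquad\text{for all }\beta\ge b/3.\tag{6}$$

Suppose first that $\beta\le k^{-5/18}$. By (4), Lemma 3.1(a), and (5), the left-hand side is at most
$$e^{\beta\Delta}\,\mathbb E_\mu e^{\beta u_i}\le e^{\beta\Delta+C(1+k\beta^3)+\Lambda_i(\beta)}.$$
This proves (6), since $\beta\Delta\ge\ell^2/3$ and $k\beta^3\le\beta k^{4/9}=o(\beta\Delta)$.

Now suppose that $\beta>k^{-5/18}$. We have $\mathbb E\Psi(Y)\le J+2\eta\le3\eta$, so Jensen's inequality and Lemma 3.4 give $\mathbb Ee^{-\Psi(X)}\ge e^{-4\eta}$. As $\Psi\ge0$, the density of $\mu$ with respect to the law of $X$ is at most $e^{4\eta}$. By symmetry, step 2 turns $X$ into a uniformly random committee. The left-hand side of (6) is therefore at most $e^{4\eta+\Lambda_i(\beta)}$. This suffices, because $\beta\Delta\ge ck^{1/6}\ell^2\ge2\eta$.

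Let $v$ be steep for $i$, and put $\beta=\ln(P_i(v)/P_i(v+1))\ge b/3$. By log-concavity, $P_i(x)e^{\beta x}$ is maximized at $x=v$. Hence $e^{\Lambda_i(\beta)}\le(k+1)P_i(v)e^{\beta v}$. Markov's inequality and (6) yield
$$\Pr[E\text{ and }v_i=v]\le(k+1)P_i(v)e^{-\beta(D-2\Delta)}\le(k+1)P_i(v)e^{-\ell^2}.$$
So the sum in the lemma, multiplied by $\mathbf 1_E$, has expectation at most $n(k+1)^2e^{-\ell^2}$. We conclude by Markov's inequality and Lemma 3.5(a). ∎

We can now establish the existence claim of Theorem 2.5.

**Proposition 3.7.** *Except with negligible probability, steps 1 and 2 of Algorithm 1 produce a committee that respects minority vetoes with slack $D$.*

*Proof.* Assume the conclusions of Lemmas 3.5 and 3.6. Voter $i$ is $\alpha$-aggrieved exactly when $\Pr[U_i\ge v_i]\le\alpha$. This probability is positive, so we may assume that $\alpha=\bar\Phi(\lambda^*)$ for some $\lambda^*\ge0$. Let $\lambda=\lfloor J\lambda^*\rfloor/J$.

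An aggrieved voter has $P_i(v_i)\le\alpha$. By Lemma 3.6, at most $\alpha n/k$ aggrieved voters have a steep $v_i$.

Consider any other aggrieved voter $i$. Since $\Pr[U_i\ge v_i]<1$ and $P_i(v_i+D)>0$, both $v_i$ and $v_i+1$ lie in the support of $U_i$. As $v_i$ is not steep, log-concavity implies that $P_i(x)e^{bx/3}$ is maximized at some $x>v_i$. At this point,
$$P_i(x)e^{bx/3}\ge\frac{e^{\Lambda_i(b/3)}}{k+1}\ge\frac1{k+1}\qquad\text{and}\qquad P_i(x)e^{2bx/3}\le e^{\Lambda_i(2b/3)}.$$
Squaring the first inequality and dividing by the second, we get
$$e^{-(\lambda^*)^2/2}\ge\alpha\ge P_i(x)\ge(k+1)^{-2}e^{-\Lambda_i(2b/3)}.$$
By (5) and $kb^3=o(1)$, it follows that $(\lambda^*)^2\le\frac49b^2\sigma_i^2+5\ell\le\max(b\sigma_i,\ell)^2$. Hence $\lambda\le J$ and $i\in N_\lambda$.

Next, Fact 2.1(b) with $x=\Delta/2$, together with $\sigma_i\le\tau_i\le\sqrt k/2$, gives
$$\Pr[U_i\ge\sigma_i\lambda-\Delta]\ge\bar\Phi(\lambda-1/J)-Ce^{-c\Delta}>\bar\Phi(\lambda)\ge\alpha.$$
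The strict inequality holds because $\bar\Phi(\lambda-1/J)-\bar\Phi(\lambda)\ge ce^{-J^2/2}/J$ and $J^2=o(\Delta)$. Therefore $v_i>\sigma_i\lambda-\Delta$, and
$$u_i(T)\ge v_i+D-\Delta\ge\sigma_i\lambda+4\Delta.$$
By Lemma 3.5(b), there are at most $(1-1/k)\bar\Phi(\lambda+1/J)n\le(1-1/k)\alpha n$ such voters. In total, at most $\alpha n$ voters are $\alpha$-aggrieved. ∎

### 3.5 Running Time

Step 3 can be carried out exactly in polynomial time, since only the at most $n$ values of $\alpha$ at which some voter becomes aggrieved need to be tested. It remains to sample from $\mu$ within total variation distance $1/4$. Each round then succeeds with probability at least $1/2$.

Number the candidates $1,\dots,m$, and let
$$K_a(z_1,\dots,z_a)=\mathbb E\,e^{-\Psi(z_1,\dots,z_a,Y_{a+1},\dots,Y_m)}.$$
For $a=1,\dots,m$ in turn, set $z_a=1-p$ or $z_a=-p$ with probabilities proportional to $pK_a(z_{<a},1-p)$ and $(1-p)K_a(z_{<a},-p)$, respectively. By Lemma 3.4, these two numbers sum to $e^{O(pL_0^3)}K_{a-1}(z_{<a})$. The product of the probabilities telescopes, so each $z$ is produced with probability
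$$e^{O(kL_0^3)}\Pr[X=z]\,e^{-\Psi(z)}/K_0=(1+o(1))\,\mu(z).$$

The procedure needs only the ratio $K_a(z_{<a},1-p)/K_a(z_{<a},-p)$. This ratio is the mean of an explicit function with values in $[1/e,e]$, under the law of $Y_{>a}$ reweighted by $e^{-\Psi(z_{<a},-p,\,\cdot\,)}$. The Hessian of $\Psi$ is positive semidefinite with diagonal entries at most $1$. After rescaling $Y$ to unit variance, the reweighted law therefore has a density $e^{-V}$ with $I\preceq\nabla^2V\preceq(m+1)I$ and $\|\nabla V(0)\|\le\sqrt m$.

Such a law can be sampled within total variation distance $\epsilon$ using $\mathrm{poly}(m,1/\epsilon)$ gradient evaluations (Dalalyan, 2017). With polynomially many samples, we estimate each of the $m$ probabilities to within $1/(100m)$, failing with probability at most $1/(100m)$. The total error is below $1/4$. This completes the proof of Theorem 2.5. ∎

## 4 Discussion

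We have shown that the optimal veto guarantees of all minorities can be honored by one committee with a loss of $o(\sqrt k)$ seats, whereas including majorities costs $\Omega(\sqrt k)$ seats. Definition 2.4 is preserved under Pareto improvements, so a Pareto optimal committee with the same guarantees also exists.

Our results are asymptotic, and the slack obtained from the proof is too large to be informative for committees of everyday size. The exponents $1/40$ and $4/9$ are far apart, and we do not know the correct one. The lower bound uses exponentially many voters, so much smaller slack may suffice for electorates of polynomial size. Finally, our slack is the same for all voters, and it gives no protection to a voter with $f_ik\le D_k-1$. It would be valuable to make each voter's slack small relative to her own standard deviation $\sigma_i$.

## References

- P. A. Alamdari, S. Ebadian, and A. D. Procaccia. Policy aggregation. *NeurIPS*, 2024.
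- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6, 1955.
- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48, 2017.
- H. Aziz, Y. Guo, and P. Lederer. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353, 2026.
- Y. Babichenko, M. Feldman, R. Holzman, and V. V. Narayan. Fair division via quantile shares. *STOC*, 2024.
- S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.
- S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
- A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society B*, 79, 2017.
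- D. Halpern, A. D. Procaccia, and W. Suksompong. The proportional veto principle for approval ballots. *IJCAI*, 2025.
- G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, 25, 1983.
- B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.
- H. Moulin. The proportional veto principle. *Review of Economic Studies*, 48, 1981.
- J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory A*, 77, 1997.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.
- R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73, 1986.
- V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27, 1982.
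- Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
- A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74, 1987.

## A Proof of Theorem 2.3

The notation of Section 3 is not used here. We construct two types of voters whose demands are so nearly opposed that only a tiny fraction of committees can satisfy both. A small third type then vetoes all of these committees.

Let $q$ be a large power of $2$. There are $r=q^7$ parties of $B=q^{25}$ candidates each, so $m=q^{32}$. Let $k=m/2$ and $\tau=\sqrt m/4$, and suppose that $D\le k^{1/40}\le q^{0.8}$.

For a set of candidates with $k_j$ members in party $j$, define $z\in\mathbb R^r$ by $z_j=(2k_j-B)/\sqrt B$. Let $\Gamma$ be an $r\times r$ Hadamard matrix whose first row consists of ones. Put
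$$g=\Gamma z/\sqrt r,\qquad n_g(\lambda)=|\{l:|g_l|\ge\lambda\}|.$$
Call the set *exceptional* if
$$\|z\|_\infty>q\qquad\text{or}\qquad\int_1^2\big|n_g(\lambda)-2r\bar\Phi(\lambda)\big|\,d\lambda\le q^3.$$
Let $\mathcal E$ be the family of exceptional committees. It is nonempty, as it contains every union of $r/2$ parties.

Let $w=1/(20q)$. Within each of the following types, all listed ballots are equally frequent.

- **Type I**, a $w$-fraction of the voters. For each row of $\Gamma$ other than the first and each sign, there is a ballot approving the parties that have this sign in this row.
- **Type II**, a $(1-w-1/m)$-fraction. These are all ballots that approve exactly half of every party.
- **Type III**, a $(1/m)$-fraction. These are the complements of the committees in $\mathcal E$.

Every ballot $A$ has size $k$. Its *shortfall* under a committee $W$ is the integer $k/2-|A\cap W|$. Let $U$ be the shortfall of a uniformly random ballot of size $k$. This variable is symmetric, and its law does not depend on $W$. If some rule has slack $D$ at all minority thresholds, then its committee $W$ satisfies
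$$\text{(fraction of voters with shortfall at least }x+D)\ \le\ \Pr[U\ge x]\qquad\text{for all }x>0.\tag{7}$$
We derive a contradiction in three steps.

**Step 1: $W$ is exceptional.** We may assume that $\|z\|_\infty\le q$. Let $V$ be the shortfall of a random ballot of type II. It is symmetric, and up to a shift and a sign it is a sum of independent hypergeometric variables. Its variance is
$$\frac{B(m-\|z\|^2)}{16(B-1)}=\tau^2+O(q^9).$$
The variance of $U$ is $\tau^2+O(1)$.

We first use type II to show that
$$\|z\|^2\ge r-q^3.\tag{8}$$
Let $\rho=1/(2q^2)$ and $\beta=4\operatorname{artanh}\rho$. By (7) and symmetry, $(1-w-1/m)\Pr[|V|-D\ge x]\le\Pr[|U|\ge x]$ for all $x>0$. Integrate this against $\beta\sinh(\beta x)$, and use $\cosh(\beta V)\le e^{\beta D}\cosh(\beta\max\{|V|-D,0\})$. We obtain
$$\ln\frac{\mathbb Ee^{-\beta V}}{\mathbb Ee^{-\beta U}}\le\beta D-\ln\Big(1-w-\frac1m\Big)=\frac{1+o(1)}{20q}.\tag{9}$$

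To compute the left-hand side, encode $W$ and a ballot by $x,y\in\{\pm1\}^M$. The shortfall is $-\langle x,y\rangle/4$, and
$$e^{\beta\langle x,y\rangle/4}=(1-\rho^2)^{-m/2}\prod_a(1+\rho x_ay_a).$$
Consider a block of an even number $B'$ of candidates on which $\sum_ax_a=\zeta\sqrt{B'}$, with $|\zeta|\le q$. The average of $\prod_a(1+\rho x_ay_a)$ over all $y$ that sum to zero on the block equals $\Pr_\rho[\sum_ay_a=0]/\Pr_0[\sum_ay_a=0]$. Here the $y_a$ are independent with means $\rho x_a$ under $\Pr_\rho$. By Fact 2.1(c), this ratio is
$$(1-\rho^2)^{-1/2}\exp\Big(-\frac{\rho^2\zeta^2}{2(1-\rho^2)}+O\big(1/\sqrt{B'}\big)\Big).$$
For $V$, we apply this to each party, with $\zeta=z_j$. For $U$, we apply it to all of $M$, with $\zeta=0$. The left-hand side of (9) thus equals
$$-\frac{r-1}2\ln(1-\rho^2)-\frac{\rho^2\|z\|^2}{2(1-\rho^2)}+O\big(r/\sqrt B\big).$$
If (8) failed, this would be at least
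$$\frac{\rho^2}2\big(q^3-1-2r\rho^2\big)-O(q^{-5})=\frac{1-o(1)}{16q},$$
contradicting (9). This proves (8).

We now turn to type I. The two ballots of row $l$ have shortfalls $\pm\tau g_l$, and $g_1=0$. By Fact 2.1(c), both $\Pr[U\ge x]$ and $\Pr[V\ge x]$ equal $\bar\Phi(x/\tau)+O(1/\tau)$. For $\lambda>D/\tau$, applying (7) with $x=\lambda\tau-D$ therefore gives
$$\frac{w\,n_g(\lambda)}{2(r-1)}\le w\bar\Phi(\lambda)+O(q/\tau).$$
Since $rq/(w\tau)=O(q^{-7})$, we get $n_g(\lambda)\le2r\bar\Phi(\lambda)+1/2$. The same bound holds for $0<\lambda\le D/\tau$, where its right-hand side exceeds $r$. In particular, the integer $n_g(\lambda)$ is zero for $\lambda\ge q$.

We have $\int_0^\infty2\lambda n_g(\lambda)\,d\lambda=\|g\|^2=\|z\|^2$ and $\int_0^\infty4\lambda\bar\Phi(\lambda)\,d\lambda=1$. So (8) yields
$$\int_0^q2\lambda\Big(2r\bar\Phi(\lambda)+\frac12-n_g(\lambda)\Big)d\lambda\le q^3+\frac{q^2}2.$$
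The integrand is nonnegative. Restricting the integral to $[1,2]$ shows that $\int_1^2|n_g-2r\bar\Phi|\le q^3/2+q^2/4+1/2\le q^3$. Hence $W\in\mathcal E$.

**Step 2: $|\mathcal E|\le e^{-cq}\binom mk$.** A uniformly random subset of $M$ has size $k$ with probability at least $1/(m+1)$. It therefore suffices to show that such a subset is exceptional with probability at most $e^{-cq}$.

The coordinates $z_j$ are now independent, and $\Pr[\|z\|_\infty>q]\le2re^{-q^2/2}$ by Hoeffding's inequality. By Fact 2.1(b), we can couple $z$ with a standard Gaussian vector $z'$ so that $\|z-z'\|_\infty\le2q/\sqrt B$, except with probability $Cre^{-cq}$. The vector $g'=\Gamma z'/\sqrt r$ is standard Gaussian. When the coupling succeeds,
$$\int_0^\infty|n_g-n_{g'}|\le\|g-g'\|_1\le r\|z-z'\|_\infty\le1.$$
It remains to bound the probability that $\int_1^2|n_{g'}-2r\bar\Phi|\le2q^3$.

Let $K=\lfloor\kappa q\rfloor$ for a small constant $\kappa>0$. For an offset $\omega\in[0,1/K]$, consider the points $\lambda_j=1+\omega+j/K$ with $0\le j<K$. On the event in question, at least half of the offsets satisfy
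$$\sum_j\big|n_{g'}(\lambda_j)-2r\bar\Phi(\lambda_j)\big|\le4Kq^3.\tag{10}$$
By Fubini's theorem, it suffices to bound the probability of (10) for each fixed offset.

By a volume bound, at most $(8Kq^3+K)^K/K!\le(Cq^3)^K$ integer vectors $(n_{g'}(\lambda_j))_j$ satisfy (10). Each of them determines how many of the values $|g'_l|$ fall in each of the $K-1$ intervals between consecutive points. If the number of coordinates of $g'$ were Poisson with mean $r$, these counts would be independent Poisson variables with means at least $cr/K$. Each would take any given value with probability at most $C\sqrt{K/r}$. Conditioning on exactly $r$ coordinates multiplies probabilities by at most $C\sqrt r$. So (10) has probability at most
$$(Cq^3)^K\cdot C\sqrt r\,\big(C\sqrt{K/r}\big)^{K-1}\le Cr\,\big(C\sqrt\kappa\big)^K.$$
For small enough $\kappa$, this is at most $e^{-cq}$.

**Step 3: type III vetoes $W$.** By Steps 1 and 2, the fraction of voters with ballot $M\setminus W$ is at least
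$$\frac1{m|\mathcal E|}\ge\frac{e^{cq}}{m\binom mk}.$$
These voters have shortfall $k/2$. By (7), their fraction is at most
$$\Pr[U\ge k/2-D]=\frac{\sum_{j\le D}\binom kj^2}{\binom mk}\le\frac{(k+1)^{2D}}{\binom mk}.$$
Since $m(k+1)^{2D}=\exp(O(q^{0.8}\ln q))$, the two bounds contradict each other for large $q$. ∎
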